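\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\epsilon}
\def\tw{\tilde{w}}
\def\bt{\bar{\tau}}
\def\nF{\nabla F}
\def\nf{\nabla f}

\title{Asynchronous Semi-Stochastic Gradient Optimization\\ at the Optimal Rate without Knowing the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zheng and Kwok showed that a server which mixes each delayed variance-reduced update into its state with a constant weight converges linearly, with a learning rate that does not depend on the delay. For $N$ smooth losses with a strongly convex average, condition number $\kappa$ and delay $\tau\ge1$, their theorem gives $O((N+\tau\kappa^2)\log(1/\eps))$ gradient evaluations. We show that the same server rule, applied to a state that carries momentum, needs only $O((N+(N^{3/4}+\tau)\sqrt\kappa)\log(1/\eps))$. No parameter depends on $\tau$, and the individual losses need not be convex. The largest delay that leaves the accelerated serial complexity unchanged thus grows from $N^{1/2}$ to $N^{3/4}$. For convex losses, $N^{3/4}$ is replaced by $N^{1/2}$ in the bound. When a task may process $B$ samples drawn from the whole data set, a nested variant reduces the delay term to $\tau(1+\sqrt\kappa/B^{1/4})$ tasks. For ill-conditioned mean-square smooth problems and zero-respecting algorithms, the first bound is optimal up to a constant, and the mini-batch bound is optimal up to a factor $\log(\tau+2)$.
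\end{abstract}

\section{Introduction}

Large learning problems are often solved by a server, which holds the model, and many workers, which compute gradients. In an asynchronous system the server uses each result when it arrives. This keeps the workers busy, but the gradients are then computed at outdated parameters. Most analyses compensate by shrinking the learning rate as the maximum delay $\tau$ grows.

\citet{zzk} avoided this. They combined the stochastic variance reduced gradient (SVRG) \citep{svrg} with the mixing step of \citet{dpg}, and proved linear convergence with a learning rate that is independent of $\tau$. Their rate is slow, however, as the delay multiplies the square of the condition number $\kappa$.

Faster methods have since appeared, and they are of two kinds. The first kind applies updates on arrival but is tuned to $\tau$ \citep{leblond,fang,zsc}. On dense data, the delay still multiplies the $\kappa$-dependent part of their cost. The second kind simulates a synchronous mini-batch method by waiting or by discarding stale gradients \citep{graph,attia}. This ``wait-and-collect'' approach is optimal for convex losses. Without convexity of the individual losses, which the theorem of \citet{zzk} does not assume, the best bound we know of loses its linear speedup once $\tau$ exceeds $\sqrt N$. In the setting of stochastic optimization, \citet{graph} also asked whether a natural delayed-update method can match wait-and-collect.

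In this paper, we show that the mixing rule itself attains the optimal rate. A pushed update contributes progress in proportion to its weight $\theta$, but noise in proportion to $\theta^2$. Mixing therefore acts as a mini-batch of size $1/\theta$, whatever the delays are. To combine this with acceleration, we choose variables in which Nesterov's potential is jointly convex, and mix the momentum schedule along with the iterates. We obtain three results.
\begin{itemize}
\item With one sample per task, the delay costs an additive $\tau\sqrt\kappa$, with no extra logarithm and no knowledge of $\tau$ (Theorem~\ref{thm:main}, Corollary~\ref{cor}). If $P$ workers pull again as soon as they push, $\tau$ can be replaced by $P$, and the delays may be unbounded.
\item With $B$ samples per task, the term $\tau\sqrt\kappa$ can be divided by $B^{1/4}$, still without convexity of the losses (Theorem~\ref{thm:batch}).
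\item The exponent $1/4$ cannot be improved (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:rel} reviews related work. Section~\ref{sec:alg} describes the algorithm and states its guarantees, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:rel}

We study the problem
\begin{equation}\label{F}
\min_{w\in\R^d} F(w)\equiv\frac1N\sum_{i=1}^N f_i(w),
\end{equation}
with differentiable $f_i$, under the following assumptions.

\begin{assumption}\label{a:smooth}
$\nF$ is $\ell$-Lipschitz, and for all $x,y$,
\[\frac1N\sum_{i=1}^N\|\nf_i(x)-\nf_i(y)-\nF(x)+\nF(y)\|^2\le\delta^2\|x-y\|^2 .\]
\end{assumption}
\begin{assumption}\label{a:sc}
$F$ is $\mu$-strongly convex.
\end{assumption}

\citet{zzk} assume that each $f_i$ is $L$-smooth, which we read in the usual sense that $\nf_i$ is $L$-Lipschitz. This implies \emph{mean-square smoothness},
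\begin{equation}\label{ms}
\frac1N\sum_{i=1}^N\|\nf_i(x)-\nf_i(y)\|^2\le L^2\|x-y\|^2\qquad\forall x,y,
\end{equation}
which in turn gives Assumption~\ref{a:smooth} with $\ell=\delta=L$. Let $\kappa=L/\mu$, let $w^*$ be the minimizer, and let $\Delta(w)=F(w)-F(w^*)$. Given the initial point $w_0$, an \emph{$\eps$-solution} is a random $w$ with $\E\Delta(w)\le\eps\Delta(w_0)$. Throughout, $\eps\le1/2$.

\subsection{Delayed Mixing with SVRG}

SVRG works in stages. Each stage fixes a snapshot $\tw$, computes $\nF(\tw)$, and then uses the estimates
\[\hat\nabla f_i(w)=\nf_i(w)-\nf_i(\tw)+\nF(\tw).\]
If update $t$ uses sample $i_t$ and has delay $\tau_t$, the rule of \citet{zzk} can be written as
\begin{equation}\label{old}
w^{t+1}=(1-\theta)w^t+\theta\Big(w^{t-\tau_t}-\frac\eta\theta\hat\nabla f_{i_t}(w^{t-\tau_t})\Big).
\end{equation}
Their main theorem treats mini-batches of size one. For $\tau_t\le\tau$ and $\eta<\mu\theta/(2L^2)$, it states that a stage of $m$ updates contracts the expected error by the factor
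\[\Big(1-2\eta\big(\mu-\tfrac{\eta L^2}{\theta}\big)\Big)^{m/(1+\tau)}+\frac{\eta L^2}{\theta\mu-\eta L^2}.\]
Making this at most $1/2$ requires $m=\Omega((1+\tau)\kappa^2)$. Delay-independent learning rates are also known for an unaccelerated method that uses full local gradients \citep{dave}.

\subsection{Accelerated and Asynchronous Variance Reduction}

Table~\ref{tab} lists the best bounds we know for dense data. The wait-and-collect rows come from running mini-batch Katyusha \citep{kat} or Katyusha~X \citep{katx} with batch size $\tau$. For exact gradients, \citet{dream} recently obtained acceleration under a fixed delay, with parameters tuned to that delay. For unaccelerated SGD, \citet{mish22} and \citet{kol} replaced the maximum delay by the number of workers.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|c|c}\hline
losses & method & complexity & on arrival & rate free of $\tau$\\\hline
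general & \citet{zzk} & $N+\tau\kappa^2$ & yes & yes\\
 & Katyusha X, wait-and-collect & $N+(N^{3/4}+\sqrt{N\tau})\sqrt\kappa$ & no & --\\
 & this paper, Option I & $N+(N^{3/4}+\tau)\sqrt\kappa$ & yes & yes\\\hline
convex & \citet{leblond} & $N+\tau\kappa$ & yes & no\\
 & \citet{fang} & $N+\tau\sqrt{N\kappa}$ & yes & no\\
 & \citet{zsc} & $N+\sqrt{N\tau\kappa}$ & yes & no\\
 & Katyusha, wait-and-collect & $N+(\sqrt N+\tau)\sqrt\kappa$ & no & --\\
 & this paper, Option II & $N+(\sqrt N+\tau)\sqrt\kappa$ & yes & yes\\\hline
\end{tabular}
\caption{Gradient complexity for $1\le\tau\le N$, omitting constants and the factor $\log(1/\eps)$. The last two columns show whether stale updates are applied on arrival and, if so, whether the learning rate is independent of $\tau$.}
\label{tab}
\end{table}

Three lower bounds are known for large $\kappa$ and small $\eps$. Linear-span methods need $\Omega(\tau\sqrt\kappa\log(1/\eps))$ delayed gradients \citep{ass}. Under (\ref{ms}) they need $\Omega(N^{3/4}\sqrt\kappa\log(1/\eps))$ component gradients \citep{zg}. For convex $L$-smooth losses, every randomized method needs $\Omega(\sqrt{N\kappa}\log(1/\eps))$ component gradients \citep{ws}.

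\section{Proposed Algorithm}\label{sec:alg}

The algorithm runs in stages. A stage receives a center $x$ and a snapshot $\tw$. It returns a point $y$ and a vector $g$, which serve as one long gradient step from $x$. Momentum is used both within and across stages.

\subsection{Update using Delayed State}

In place of a single parameter vector, the server keeps a \emph{state} $X=(A,Y,V)$. Here $A\ge0$ is a total weight, $Y\in\R^d$ is a weighted sum of points, and $V\in\R^d$ is a weighted sum of gradients. Given a regularization parameter $\lambda\ge0$, a state determines
\begin{equation}\label{derived}
y=\frac YA,\qquad z=x-\frac{V}{\ell+\lambda A},\qquad a=\frac{1+\sqrt{1+4A}}2,\qquad q=\frac{Y+az}{a^2}.
\end{equation}
Note that $a^2=A+a$, and that $y$ is not needed when $A=0$. For an estimate $h$ of $\nF(q)$, define
\begin{equation}\label{T}
\mathcal T(X,h)=\Big(a^2,\;\; Y+a\Big(x-\frac{V+ah}{\ell+\lambda a^2}\Big),\;\; V+ah\Big).
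\end{equation}
This is one accelerated step on
\[G(w)=F(w)+\tfrac\lambda2\|w-x\|^2 .\]
When $\lambda=0$, the new $y$ equals $q-h/\ell$, so the learning rate is the constant $1/\ell$.

Let $a_t$ and $q_t$ be the values of $a$ and $q$ for the delayed state $X^{t-\tau_t}$, where $0\le\tau_t\le t$. Our counterpart of (\ref{old}) is
\begin{equation}\label{new}
X^{t+1}=(1-\theta)X^t+\theta\,\mathcal T\big(X^{t-\tau_t},\hat\nabla f_{i_t}(q_t)\big).
\end{equation}
The stage has a parameter $R\ge6$. It ends at the first $m$ with $A^m\ge R^2$, where $X^t=(A^t,Y^t,V^t)$, and returns $y=Y^m/A^m$ and $g=V^m/A^m$.

\subsection{Momentum across Stages}

Let $v_0=w_0$. Stage $s$ uses the center $x=\alpha v_{s-1}+(1-\alpha)w_{s-1}$. From its output $(y,g)$ we set
\begin{equation}\label{outer}
w_s=y,\qquad v_s=\Big(1-\frac\alpha4\Big)\Big(v_{s-1}-\frac H\alpha g\Big)+\frac\alpha4\,y .
\end{equation}
There are two ways to set up a stage. Option~I applies in general. Option~II applies when each $f_i$ is convex and $L$-smooth, in which case we take $\ell\le L$.
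\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c|c}\hline
Option & $\tw$ & $\lambda$ & $X^0$ & $1/\theta$ & $\Lambda$\\\hline
I & $x$ & $8\ell/R^2$ & $\mathcal T((0,0,0),\nF(x))$ & $1+28\delta^2R^3/\ell^2$ & $\delta/\sqrt N$\\
II & $w_{s-1}$ & $0$ & $(R^2/4,\;R^2\tw/4,\;0)$ & $16RL/\ell$ & $L/N$\\\hline
\end{tabular}
\end{center}
In both cases,
\begin{equation}\label{par}
R=6+\sqrt{\frac{\ell}{\Lambda+\mu}},\qquad H=\frac{R^2}{9\ell},\qquad \alpha=\min\Big\{\frac12,\sqrt{\mu H}\Big\}.
\end{equation}
None of these quantities involves the delays or the number of workers.

\subsection{Mini-Batch}\label{sec:batch}

To save communication, a task usually handles $B$ samples, where $1\le B\le N$. Accordingly, let a task evaluate at most $2B$ component gradients and exchange $O(1)$ vectors with the server. If workers can sample from the whole data set, a task can use its samples one after another to run a small stage of its own. We now describe such a variant.

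Assume (\ref{ms}). A \emph{local stage} is an Option~I stage with $\ell=\delta=L$, with $R_0=6B^{1/4}$ in place of $R$, and with no delay. By Lemma~\ref{l:clock} it makes $O(B)$ updates, so it fits in $O(1)$ consecutive tasks.

Outside the local stages, the \emph{nested variant} uses (\ref{derived}), (\ref{outer}), (\ref{par}) and the Option~I values of $\tw,\lambda,\Lambda$, with $\delta=L$ and with $\ell$ replaced by
\[\ell_1=L/(4\sqrt B).\]
Each of its stages starts from $X=(0,0,0)$ and repeats the following steps until $A\ge R^2$. It then returns $(Y/A,V/A)$.
\begin{enumerate}
\item Use $\lceil576R^3\rceil$ tasks to average $\hat\nabla f_i(q)$ over $b=B\lceil576R^3\rceil$ independent uniform samples. Call the result $h$.
\item Run a local stage with center and snapshot $q$, using $h+\lambda(q-x)$ in place of the full gradient at $q$. Call its output $(y',g')$.
\item Set $X\leftarrow\big(a^2,\;a^2y',\;V+a(g'-\lambda(q-x))\big)$.
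\end{enumerate}
Unlike (\ref{new}), this variant waits for each group of tasks to finish.

\subsection{Distributed Implementation}

Update (\ref{new}) runs on the architecture of \citet{zzk}.

\subsubsection{Scheduler}
The scheduler follows Algorithm~\ref{alg}. If the data are partitioned and worker $p$ owns $n_p$ samples, each task goes to worker $p$ with probability $n_p/N$. The sample used is then uniform, for any partition.

\begin{algorithm}[ht]
\caption{Scheduler.}\label{alg}
\begin{algorithmic}[1]
\FOR{$s=1,\dots,S$}
\STATE have the server form $x$ and $\tw$, and the workers compute $\nF(\tw)$;
\STATE have the server set $X=X^0$ and broadcast $x$, $\tw$ and $\nF(\tw)$;
\STATE issue update tasks until the server reports $A\ge R^2$;
\STATE cancel the tasks still running, and have the server apply (\ref{outer});
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Worker}
For an update task, a worker pulls the state $X$, computes $q$, draws one of its samples $i$ uniformly, and pushes $\bar X=\mathcal T(X,\hat\nabla f_i(q))$. Each message consists of two vectors and a scalar.

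\subsubsection{Server}
On receiving $\bar X$, the server sets $X\leftarrow(1-\theta)X+\theta\bar X$. Within a stage, all updates have the same weight, regardless of their age.

\subsection{Discussion}

Several ingredients are known. The map (\ref{T}) is an accelerated dual-averaging step \citep{tseng}. Treating an SVRG stage as a gradient step from an extrapolated snapshot comes from Katyusha~X. Regularizing each stage comes from Catalyst \citep{catalyst}, and nesting loops without a logarithmic loss is in the spirit of gradient sliding \citep{lan}. Option~II cancels the variance against a Bregman divergence, as Katyusha does. Following a parallel gradient estimate by variance-reduced steps on one worker appears in \citet{lee} and \citet{murata}.

The new step is to mix the whole triple $(A,Y,V)$. In these variables the potential is convex, so a mixture of valid states is valid, however old they are. A stale update may lower $A$, which prolongs the stage but does not weaken its guarantee. The difficulty is that $A$ is then not monotone. A state of large weight may be mixed into one of small weight, and its noise is then amplified. Lemma~\ref{l:clock} shows that the concavity of $\sqrt A$ pays for this amplification.

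\subsection{Convergence Analysis}

For update (\ref{new}) we make an independence assumption of the kind that is customary for asynchronous variance reduction (see \citealp{leblond,zsc}).

\begin{assumption}\label{a:delay}
The samples $i_t$ are independent, uniform, and independent of the delays. Moreover, one of the following holds.
\begin{enumerate}
\item[(a)] $\tau_t\le\tau$ for all $t$. In this case let $\bt=\tau$.
\item[(b)] There are $P$ workers. All of them pull $X^0$, and the worker whose push produces $X^t$ pulls $X^t$. The delays are otherwise arbitrary. In this case let $\bt=P$.
\end{enumerate}
\end{assumption}

Case (a) is the bounded-delay setting of \citet{zzk}. On partitioned data, independence can be enforced by fixing the delays in advance and applying the updates in timestamp order. Case (b) is intended for workers that all sample from the whole data set. In either case, at most $\bt$ tasks are cancelled per stage.

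\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:delay} hold. Run Algorithm~\ref{alg} with Option~I, or with Option~II if each $f_i$ is convex and $L$-smooth. Then every stage makes $m\le1+2R(1/\theta+\bt)$ updates, and with $\gamma=1-\alpha/4$,
\[\E[F(w_S)-F(w^*)]\le3\gamma^S[F(w_0)-F(w^*)].\]
\end{theorem}

The factor $\gamma$ does not depend on the delays. Strong convexity also gives $\E\|w_S-w^*\|^2\le6\gamma^S\Delta(w_0)/\mu$. The next count includes the full gradients and the cancelled tasks, and charges $\bt$ further tasks for each synchronization.

\begin{corollary}\label{cor}
Suppose in addition that $\Lambda\le\ell$, which is automatic for $\ell=\delta=L$. Then an $\eps$-solution is found with
\begin{align*}
&O\Big(\big(N+N^{3/4}\sqrt{\delta/\mu}+(1+\bt)\sqrt{\ell/\mu}\big)\log\tfrac1\eps\Big)&&\text{(Option I)},\\
&O\Big(\big(N+\sqrt{NL/\mu}+(1+\bt)\sqrt{\ell/\mu}\big)\log\tfrac1\eps\Big)&&\text{(Option II)}
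\end{align*}
tasks, each evaluating at most two component gradients.
\end{corollary}

For $\tau=N^{3/4}$ and $\kappa\ge\sqrt N$, Option~I improves on wait-and-collect Katyusha~X by a factor $N^{1/8}$. For $\tau=\sqrt N$ and $\kappa\ge N$, Option~II improves on \citet{zsc} by a factor $N^{1/4}$. The order of the Option~II bound was already attainable by wait-and-collect. What is new there is that a method applying stale updates on arrival attains it.

The nested variant goes below $\tau\sqrt\kappa$.

\begin{theorem}\label{thm:batch}
Let (\ref{ms}) and Assumption~\ref{a:sc} hold, and let every worker have access to all samples. Suppose that task $t$ sees the results of all tasks before $t-\tau$. The delays may depend on the samples. Then the nested variant finds an $\eps$-solution with
\[O\left(\left(\frac{N+N^{3/4}\sqrt\kappa}{B}+\tau\Big(1+\frac{\sqrt\kappa}{B^{1/4}}\Big)\right)\log\frac1\eps\right)\]
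tasks, where each wait is charged as $\tau$ tasks.
\end{theorem}

Call a randomized algorithm \emph{zero-respecting} if $w_0=0$ and each query point, as well as the output, is supported on coordinates where some gradient available at that time is nonzero. This class contains the linear-span methods, including ours. Our upper bounds are dimension-free, so, following \citet{nest}, we state the lower bound on the space of square-summable sequences.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $1\le B\le N$ and $\kappa\ge2$. Let each task make at most $2B$ adaptive component-gradient queries, and let task $t$ see only its own answers and those of the tasks before $t-\tau$. If a zero-respecting algorithm with $T$ tasks finds an $\eps$-solution of every problem satisfying (\ref{ms}) and Assumption~\ref{a:sc}, then
\[\left\lceil\frac T{1+\tau}\right\rceil\ge\frac{c_0\sqrt\kappa}{B^{1/4}\min\{B,\log(\tau+2)\}}\,\log\frac1{\kappa\eps}.\]
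\end{theorem}

Taking $B=1$ recovers the term $\tau\sqrt\kappa$ of \citet{ass}. Taking $B=N$ and $\tau=0$ recovers the $N^{3/4}\sqrt\kappa$ gradient evaluations of \citet{zg}. Hence, for $\kappa\ge\max\{2,\sqrt N\}$ and small $\eps$, Option~I is optimal in this class up to a constant, and Theorem~\ref{thm:batch} is optimal up to $O(\log(\tau+2))$. The hard instances are mean-square smooth. We do not claim that the exponents $3/4$ and $1/4$ are necessary for individually smooth losses.

\section{Conclusion}\label{sec:con}

We showed that constant-weight mixing, applied to a state that carries its own momentum schedule, gives an optimal accelerated rate with no delay information. In the setting of \citet{zzk}, the complexity falls from $N+\tau\kappa^2$ to $N+(N^{3/4}+\tau)\sqrt\kappa$. Nesting the same stage inside a mini-batch task divides the term $\tau\sqrt\kappa$ by $B^{1/4}$.

Some limitations remain. Theorem~\ref{thm:main} needs the delays to be independent of the samples, and the algorithm still synchronizes between stages. Theorem~\ref{thm:batch} needs shared data and waits within a stage. We have not optimized the constants or run experiments.

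\appendix
\section{Proofs}

Within a stage, we condition on the earlier stages, so that $x$ and $\tw$ are fixed. For update (\ref{new}) we also condition on all the delays. The weights $A^t$ and $a_t$ and the length $m$ are then deterministic, and the samples remain independent and uniform.

Let $D(u,q)=F(u)-F(q)-\la\nF(q),u-q\ra\ge0$. For a point $u$ and a state $X$, put $c=\ell+\lambda A$ and define the potential
\begin{align}
W_u(X)&=A\,G(y)-A\,F(u)+\la V,u-x\ra+\frac{\|V\|^2}{2c}\label{W1}\\
&=A\,(G(y)-G(u))+\frac c2\|z-u\|^2-\frac\ell2\|x-u\|^2 .\label{W2}
\end{align}
The two forms agree because $z=x-V/c$. For the zero state, terms multiplied by $A$ are omitted, so $W_u=0$. For $A>0$, (\ref{W1}) is \emph{jointly convex} in $(A,Y,V)$: the term $A\,G(Y/A)$ is the perspective of a convex function, the last term is quadratic-over-linear, and the other terms are linear.

Lemmas~\ref{l:step}--\ref{l:one} hold for every $R\ge6$, and they use convexity of $F$ but not strong convexity.

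\subsection{One Update}

\begin{lemma}\label{l:step}
For every $u$, $W_u(\mathcal T(X,\nF(q)))\le W_u(X)-aD(u,q)$.
\end{lemma}

\begin{proof}
This is the standard estimate-sequence calculation. Put $h=\nF(q)$ and $\rho(w)=\frac\lambda2\|w-x\|^2$, and mark quantities of the new state with $+$. The function $\phi(w)=\la V,w-x\ra+\frac c2\|w-x\|^2$ has minimizer $z$ and minimum $-\|V\|^2/(2c)$. Since $\phi^+(w)=\phi(w)+a\la h,w-x\ra+a\rho(w)$, evaluating at $z^+$ gives
\begin{equation}\label{e1}
-\frac{\|V^+\|^2}{2c^+}=-\frac{\|V\|^2}{2c}+\frac c2\|z^+-z\|^2+a\la h,z^+-x\ra+a\rho(z^+).
\end{equation}
We have $a^2y^+=Ay+az^+$ and $y^+-q=(z^+-z)/a$. By smoothness and convexity of $F$,
\begin{align*}
a^2F(y^+)&\le a^2\big(F(q)+\la h,y^+-q\ra\big)+\tfrac\ell2\|z^+-z\|^2\\
&\le AF(y)+a\big(F(q)+\la h,z^+-q\ra\big)+\tfrac c2\|z^+-z\|^2 .
\end{align*}
Add $a^2\rho(y^+)\le A\rho(y)+a\rho(z^+)$ and subtract (\ref{e1}). This yields
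\[a^2G(y^+)+\frac{\|V^+\|^2}{2c^+}\le AG(y)+\frac{\|V\|^2}{2c}+a\big(F(q)+\la h,x-q\ra\big).\]
Adding $\la V+ah,u-x\ra-(A+a)F(u)$ to both sides proves the claim.
\end{proof}

\begin{lemma}\label{l:mix}
Let $\xi_t=\hat\nabla f_{i_t}(q_t)-\nF(q_t)$. For every fixed $u$ and every $t<m$,
\begin{align*}
\E W_u(X^{t+1})\le{}&(1-\theta)\E W_u(X^t)+\theta\,\E W_u(X^{t-\tau_t})-\theta a_t\E D(u,q_t)\\
&+\frac{\theta^2a_t^2}{2\ell}\Big(1+\frac{a_t^2}{A^{t+1}}\Big)\E\|\xi_t\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $X'=(1-\theta)X^t+\theta\mathcal T(X^{t-\tau_t},\nF(q_t))$. By joint convexity and Lemma~\ref{l:step},
\[W_u(X')\le(1-\theta)W_u(X^t)+\theta W_u(X^{t-\tau_t})-\theta a_tD(u,q_t).\]
The map $\mathcal T$ is affine in its second argument, so
\[X^{t+1}=X'+\theta\Big(0,\;-\frac{a_t^2}{\ell+\lambda a_t^2}\,\xi_t,\;a_t\xi_t\Big).\]
With the weight fixed at $A^{t+1}$, (\ref{W1}) is the sum of an $(\ell+\lambda)/A^{t+1}$-smooth function of $Y$ and a $1/\ell$-smooth function of $V$. Given $i_0,\dots,i_{t-1}$, the state $X'$ is fixed and $\xi_t$ has mean zero. The first-order terms therefore vanish in expectation, and
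\[\E W_u(X^{t+1})\le\E W_u(X')+\frac{\theta^2}2\Big(\frac{(\ell+\lambda)a_t^4}{A^{t+1}(\ell+\lambda a_t^2)^2}+\frac{a_t^2}\ell\Big)\E\|\xi_t\|^2 .\]
Finally, $a_t\ge1$ gives $(\ell+\lambda)/(\ell+\lambda a_t^2)^2\le1/\ell$.
\end{proof}

\subsection{Length of a Stage}

Put $k_t=\sqrt{A^t}$. By (\ref{derived}), $k_{t-\tau_t}+\frac12\le a_t\le k_{t-\tau_t}+1$. Also $k_{t+1}^2=(1-\theta)k_t^2+\theta a_t^2$, and $k_t<R$ for $t<m$. Hence
\begin{equation}\label{range}
a_t\le R+1\le\tfrac76R\quad(t<m),\qquad 1\le k_0\le k_t\le R+1\quad(t\le m).
\end{equation}

\begin{lemma}\label{l:clock}
Let $d_t=k_{t+1}-(1-\theta)k_t-\theta k_{t-\tau_t}$. For $t<m$,
\[d_t\ge\frac\theta2\qquad\text{and}\qquad d_t\ge\frac\theta6\Big(1+\frac{a_t^2}{A^{t+1}}\Big).\]
Moreover, $m\le1+2R(1/\theta+\bt)$.
\end{lemma}

\begin{proof}
Write $k'=k_{t+1}$. Expanding the squares shows that
\[k'-(1-\theta)k_t-\theta a_t=\frac{(1-\theta)(k_t-k')^2+\theta(a_t-k')^2}{2k'} .\]
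Together with $a_t-k_{t-\tau_t}\ge\frac12$, this gives $d_t\ge\frac\theta2\big(1+(a_t-k')^2/k'\big)$, and hence the first bound. Since $k'\ge1$ and $a_t^2\le2k'^2+2(a_t-k')^2$,
\[1+\frac{a_t^2}{k'^2}\le3+\frac{2(a_t-k')^2}{k'}\le\frac{6d_t}\theta,\]
which is the second bound.

In case (a) of Assumption~\ref{a:delay}, let $\sigma=\theta/(2(1+\theta\tau))$. Then $k_t\ge\sigma t$ by induction, because
\[k_{t+1}\ge(1-\theta)\sigma t+\theta\sigma(t-\tau)+\theta/2=\sigma(t+1).\]
So the stage ends, and $\sigma(m-1)\le k_{m-1}<R$.

In case (b), take any finite $n\le m$. Each of $X^0,\dots,X^{n-1}$ is pulled, and at most $P$ of these pulls are unanswered after $n$ updates. Thus all but at most $P$ of the indices $0,\dots,n-1$ occur among the numbers $t-\tau_t$ with $t<n$. Summing $d_t\ge\theta/2$ gives
\[\frac{\theta n}2\le k_n-k_0+\theta\Big(\sum_{t<n}k_t-\sum_{t<n}k_{t-\tau_t}\Big)\le R+\theta PR .\]
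Hence $m\le2R(1/\theta+P)$.
\end{proof}

\subsection{Output of a Stage}

For Option~I, let $p$ be the minimizer of $G$, and let $r=\|x-p\|$. The next lemma does not use smoothness, so it holds for any value of $\ell>0$.

\begin{lemma}\label{l:loc}
Let $\lambda=8\ell/R^2$ and $H=R^2/(9\ell)$. Let $X$ be a random state with deterministic weight $A>0$, such that $\E W_u(X)\le\ell r^2/2$ for all $u$.
\begin{enumerate}
\item[(i)] If $A<R^2$, then $a^2\E\|q-x\|^2\le4R^2r^2$.
\item[(ii)] If $A\ge R^2$, then $g=V/A$ satisfies, for all $u$,
\begin{equation}\label{map}
\E\Big[F(y)+\la g,u-x\ra+\frac H2\|g\|^2+\frac\lambda4\|y-x\|^2\Big]\le F(u).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u=p$ in (\ref{W2}). Since $G$ is $\lambda$-strongly convex and $c\ge\ell$,
\begin{equation}\label{e2}
\lambda A\,\E\|y-p\|^2+\ell\,\E\|z-p\|^2\le2\ell r^2 .
\end{equation}

(i) Both $\ell/\lambda$ and $a\le R+1$ are at most $R^2/4$. By convexity and (\ref{e2}),
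\[a^2\E\|q-p\|^2\le A\,\E\|y-p\|^2+a\,\E\|z-p\|^2\le R^2r^2/2 .\]
Since $a\le7R/6$, we get $a^2\E\|q-x\|^2\le R^2r^2+2a^2r^2\le4R^2r^2$.

(ii) Now $\lambda A\ge8\ell$, so (\ref{e2}) gives $\E\|y-p\|^2\le r^2/4$. By Minkowski's inequality, $\E\|y-x\|^2\ge r^2/4$. Therefore
\[\E W_u(X)\le\frac{\ell r^2}2\le\frac{\lambda A}4\E\|y-x\|^2 .\]
Insert (\ref{W1}), divide by $A$, and use $A/c=1/(\ell/A+\lambda)\ge H$.
\end{proof}

\begin{lemma}\label{l:one}
The output of an Option~I stage satisfies (\ref{map}) for all $u$.
\end{lemma}

\begin{proof}
Let $K=12\theta\delta^2R^2r^2/\ell$. By (\ref{range}) and the choice of $\theta$,
\[Kk_t\le14\theta\delta^2R^3r^2/\ell\le\ell r^2/2\qquad(t\le m).\]
We show by induction that $\E W_u(X^t)\le Kk_t$ for all $u$ and all $t\le m$. Lemma~\ref{l:step}, applied to the zero state, gives $W_u(X^0)\le0$.

Suppose the claim holds up to some $t<m$. Then Lemma~\ref{l:loc}(i) applies to $X^{t-\tau_t}$. As $\tw=x$, Assumption~\ref{a:smooth} gives
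\[a_t^2\E\|\xi_t\|^2\le\delta^2a_t^2\E\|q_t-x\|^2\le4\delta^2R^2r^2 .\]
By Lemma~\ref{l:clock}, the last term in Lemma~\ref{l:mix} is at most $(2\theta\delta^2R^2r^2/\ell)\cdot6d_t=Kd_t$. Hence
\[\E W_u(X^{t+1})\le K\big((1-\theta)k_t+\theta k_{t-\tau_t}+d_t\big)=Kk_{t+1}.\]
This completes the induction. Now apply Lemma~\ref{l:loc}(ii) to $X^m$.
\end{proof}

\begin{lemma}\label{l:stage}
Let $u=\alpha w^*+(1-\alpha)w_{s-1}$. Under either option, the output of stage $s$ satisfies
\begin{equation}\label{star}
\E\Big[\Delta(y)+\la g,u-x\ra+\frac H2\|g\|^2\Big]\le\Big(1-\frac\alpha2\Big)\Delta(w_{s-1}).
\end{equation}
\end{lemma}

\begin{proof}
For Option~I, this follows from (\ref{map}) and $\Delta(u)\le(1-\alpha)\Delta(w_{s-1})$.

For Option~II, recall that a convex $L$-smooth function $f$ satisfies
\[\|\nf(w)-\nf(q)\|^2\le2L\big(f(w)-f(q)-\la\nf(q),w-q\ra\big)\]
\citep[Theorem~2.1.5]{nest}. Averaging over the $f_i$ gives $\E\|\xi_t\|^2\le2L\,\E D(\tw,q_t)$. By (\ref{range}) and $A^{t+1}\ge R^2/4$,
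\[\frac{\theta a_tL}\ell\Big(1+\frac{a_t^2}{A^{t+1}}\Big)\le\frac1{16}\cdot\frac76\cdot\frac{58}9<\frac12\le1-\alpha .\]
So the last term in Lemma~\ref{l:mix} is at most $(1-\alpha)\theta a_t\E D(\tw,q_t)$.

Let $\bar W=\alpha W_{w^*}+(1-\alpha)W_{\tw}$. Combining the two corresponding instances of Lemma~\ref{l:mix} gives
\[\E\bar W(X^{t+1})\le(1-\theta)\E\bar W(X^t)+\theta\,\E\bar W(X^{t-\tau_t}).\]
Thus $\E\bar W(X^m)\le\bar W(X^0)=\alpha R^2\Delta(\tw)/4$. Use (\ref{W1}) with $\lambda=0$ and divide by $A^m\ge R^2$:
\[\E\Big[\Delta(y)+\la g,u-x\ra+\frac{A^m}{2\ell}\|g\|^2\Big]\le\Big(1-\alpha+\frac\alpha4\Big)\Delta(\tw).\]
Since $A^m/\ell\ge H$ and $\tw=w_{s-1}$, this implies (\ref{star}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:outer}

The bound on $m$ is in Lemma~\ref{l:clock}. For the rate, we use only (\ref{star}), (\ref{outer}) and the definitions of $x$ and $\alpha$.

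Let $Q(v)=\frac{\alpha^2}{2H}\|v-w^*\|^2$. As $\alpha^2\le\mu H$, strong convexity gives $Q\le\Delta$. Put $v'=v_{s-1}-(H/\alpha)g$. Since $u-x=\alpha(w^*-v_{s-1})$,
\[Q(v')=Q(v_{s-1})+\la g,u-x\ra+\tfrac H2\|g\|^2 .\]
Define $\Phi_s=(1-\alpha/2)\Delta(w_s)+Q(v_s)$. Then (\ref{star}) says that $\E[\Delta(w_s)+Q(v')]\le\Phi_{s-1}$. By convexity, $Q(v_s)\le\gamma Q(v')+\frac\alpha4\Delta(w_s)$, and so $\Phi_s\le\gamma(\Delta(w_s)+Q(v'))$.

Taking total expectations gives $\E\Phi_S\le\gamma^S\Phi_0\le2\gamma^S\Delta(w_0)$. Finally, $\Delta(w_S)\le\frac43\Phi_S$. \qed

\subsection{Proof of Corollary~\ref{cor}}

It suffices to run $S=\lceil(4/\alpha)\log(3/\eps)\rceil$ stages. From (\ref{par}), $1/\alpha\le2+3\sqrt{\ell/\mu}/R$, and therefore
\begin{equation}\label{count}
1/\alpha=O\big(1+\sqrt{\Lambda/\mu}\big),\qquad R/\alpha=O\big(1+\sqrt{\ell/\mu}\big).
\end{equation}
The condition $\Lambda\le\ell$ gives $R^2\Lambda/\ell\le74$. Now $R/\theta$ equals $R+28N(R^2\Lambda/\ell)^2$ under Option~I, and $16N(R^2\Lambda/\ell)$ under Option~II. A stage thus costs $O(N+m+\bt)=O(N+R(1+\bt))$ tasks. Multiply by $S$, and use (\ref{count}) and $\ell\ge\mu$. \qed

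\subsection{Proof of Theorem~\ref{thm:batch}}

The nested variant waits for every task it issues, so its iterates do not depend on the delays. In this proof, $W_u$, $c$, $\lambda$, $R$ and $H$ are defined with $\ell_1$ in place of $\ell$.

\paragraph{The local stage.}
Fix the current state $X$, and let $e=h-\nF(q)$. Then $\E e=0$ and $\E\|e\|^2\le L^2\|q-x\|^2/b$. Given $e$, consider
\[F'(w)=G(w)-\tfrac\lambda2\|w-q\|^2+\la e,w-q\ra .\]
This is $F$ plus an affine function, so it is convex. Adding the same affine function to every $f_i$ preserves Assumption~\ref{a:smooth} with $\ell=\delta=L$. Moreover, $\nabla F'(q)=h+\lambda(q-x)$. Step~2 is therefore an exact Option~I stage for $F'$.

For that stage, the constants $H$ and $\lambda/4$ of (\ref{map}) are $R_0^2/(9L)=1/\ell_1$ and $2L/R_0^2=2\ell_1/9$. By Lemma~\ref{l:one}, for every $u$,
\[\E\Big[F'(y')+\la g',u-q\ra+\frac{\|g'\|^2}{2\ell_1}+\frac{2\ell_1}9\|y'-q\|^2\,\Big|\,e\Big]\le F'(u).\]
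Since $R\ge6$, we have $\lambda/2\le\ell_1/9$. Also $\la e,y'-q\ra+\frac{\ell_1}9\|y'-q\|^2\ge-\frac9{4\ell_1}\|e\|^2$. Averaging over $e$, we obtain for every $u$ that is fixed given $X$,
\begin{equation}\label{e3}
\E\Big[G(y')+\la g',u-q\ra+\frac{\|g'\|^2}{2\ell_1}\Big]\le G(u)-\frac\lambda2\|u-q\|^2+\frac{9\,\E\|e\|^2}{4\ell_1}.
\end{equation}

\paragraph{One pass through steps 1--3.}
Let $X^+$ be the state after step~3. Its point $z^+$ minimizes the quadratic
\[\psi(u)=\tfrac c2\|u-z\|^2+a\la g',u-z\ra+\tfrac{a\lambda}2\|u-q\|^2 ,\]
whose curvature is $c^+=c+a\lambda$. Dropping the last term shows that $\min\psi\ge-a^2\|g'\|^2/(2\ell_1)$. Hence
\begin{equation}\label{e4}
\frac{c^+}2\|z^+-u\|^2\le\psi(u)+\frac{a^2\|g'\|^2}{2\ell_1}.
\end{equation}
Add $A$ times (\ref{e3}) at $y$, $a$ times (\ref{e3}) at $u$, and the expectation of (\ref{e4}). Because $A(y-q)+a(u-q)=a(u-z)$ and $A+a=a^2$, all terms containing $g'$ cancel. By (\ref{W2}),
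\begin{equation}\label{e5}
\E[W_u(X^+)\mid X]\le W_u(X)+\frac{9L^2}{4b\ell_1}\,a^2\|q-x\|^2 .
\end{equation}

\paragraph{The whole stage.}
The quantity $\sqrt A$ equals $1$ after the first pass and grows by at least $1/2$ in each later pass. So there are at most $2R$ passes.

Initially $W_u=0$, and the first pass has $q=x$, so it adds nothing in (\ref{e5}). As long as $\E W_u\le\ell_1r^2/2$ for all $u$, Lemma~\ref{l:loc}(i) and (\ref{e5}) show that the next pass raises $\E W_u$ by at most
\[\frac{9L^2R^2r^2}{b\ell_1}\le\frac{\ell_1r^2}{4R}.\]
Here we used $b\ge576R^3B=36R^3L^2/\ell_1^2$. By induction, $\E W_u\le\ell_1r^2/2$ throughout the stage. Lemma~\ref{l:loc}(ii) then gives (\ref{map}), and hence (\ref{star}). By Section~\ref{sec:outer}, $O(\alpha^{-1}\log(1/\eps))$ stages suffice.

\paragraph{Counting tasks.}
We have $R\le6+\sqrt{\ell_1/\Lambda}=6+\frac12(N/B)^{1/4}$. A stage, including its full gradient and its waits, costs
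\[O\big(N/B+\tau+R(R^3+\tau)\big)=O(N/B+R\tau)\]
tasks. Apply (\ref{count}) with $\ell_1$ in place of $\ell$, noting that $\Lambda/\mu=\kappa/\sqrt N$ and $\ell_1/\mu=\kappa/(4\sqrt B)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the chain quadratic of \citet{nest} and spread its links over the samples, an idea also used by \citet{lee}.

\paragraph{The instance.}
Split the samples into groups $I_1,\dots,I_B$, each of size at least $N/(2B)$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{1,\dots,B\}$. Write $w(j)$ for coordinate $j\ge1$, with the convention $w(0)=1$. Put $\beta=(L-\mu)/\sqrt{32B}$. For $i\in I_n$, define
\[f_i(w)=\frac\mu2\|w\|^2+\frac{\beta N}{|I_n|}\cdot\frac12\sum_{j:\,\zeta_j=n}\big(w(j-1)-w(j)\big)^2 .\]
Let $M_n$ be the Hessian of $\frac12\sum_{j:\zeta_j=n}(w(j-1)-w(j))^2$. Then $M_n\succeq0$ and $\sum_nM_n\preceq4I$, so for every $v$,
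\[\sum_n\frac{|I_n|}N\Big\|\frac{\beta N}{|I_n|}M_nv\Big\|^2\le8B\beta^2\sum_n\la v,M_nv\ra\le(L-\mu)^2\|v\|^2 .\]
By Minkowski's inequality, (\ref{ms}) holds.

The average $F$ is $\mu$-strongly convex and does not depend on $\zeta$. Its minimizer is $w^*(j)=\exp(-\nu j)$, where $2\cosh\nu=2+\mu/\beta$. As $\kappa\ge2$, we have $\nu\le\sqrt{\mu/\beta}\le4B^{1/4}/\sqrt\kappa$. If $w$ is supported on the first $J$ coordinates, then
\begin{equation}\label{e6}
\Delta(w)\ge\frac\mu2\exp(-2\nu J)\|w^*\|^2\ge\frac{\exp(-2\nu J)}\kappa\,\Delta(0).
\end{equation}

\paragraph{Progress in a block.}
Fix the random bits of the algorithm. Divide the tasks into $\lceil T/(1+\tau)\rceil$ consecutive blocks of size at most $1+\tau$. Tasks in the same block cannot see each other.

We maintain a level $J$, initially $0$, with two properties at the start of each block. First, all earlier answers are supported on the first $J$ coordinates. Second, given those answers, $J$ and $\zeta_1,\dots,\zeta_J$, the later $\zeta_j$ are independent and uniform.

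Each task of the block starts at level $J$. A query made at level $j$ is a \emph{hit} if its sample lies in group $\zeta_{j+1}$, and a hit raises the level of the task by one. Since the algorithm is zero-respecting, a query at level $j$ is supported on the first $j$ coordinates. Its answer is determined by the query, by $\zeta_1,\dots,\zeta_j$, and by whether it is a hit. The answer involves coordinate $j+1$ only for a hit, and involves no later coordinate.

It follows that, given the past, the positions of a task's first $n$ hits determine its queries up to the $n$th hit. They therefore determine $\zeta_{J+1},\dots,\zeta_{J+n}$. So a task makes at least $n$ hits with probability at most
\[\binom{2B}nB^{-n}\le\frac{2^n}{n!}.\]
By a union bound, the largest number of hits made by a task of the block has expectation at most $\sum_{n\ge1}\min\{1,(1+\tau)2^n/n!\}=O(\log(\tau+2))$. This number is also at most $2B$.

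At the end of the block, set $J$ to one more than the highest level reached. The event that the new $J$ equals $j$, and all the answers on that event, are determined by $\zeta_1,\dots,\zeta_j$. Both properties are therefore preserved.

\paragraph{Conclusion.}
The output is supported on the first $J$ coordinates, where the final level satisfies
\[\E J\le C\min\{B,\log(\tau+2)\}\,\lceil T/(1+\tau)\rceil\]
for an absolute constant $C$. Averaging over $\zeta$ and the random bits, (\ref{e6}) and Jensen's inequality give $\eps\ge\exp(-2\nu\E J)/\kappa$. Rearranging, and using $\nu\le4B^{1/4}/\sqrt\kappa$, proves the theorem. \qed

\end{document}
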